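# An Easy Step Size with Error $O(T^{-2})$ for Smallest Enclosing Balls and Strongly Convex Piecewise Smooth Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— The farthest-point iteration of Badoiu and Clarkson is a subgradient method. For $\mu$-strongly convex functions such methods have worst-case error of order $1/T$ after $T$ steps. We show that, with the step sizes $\lambda(1/k-1/T)$, $\lambda>1/\mu$, the method beats this order on every fixed strongly convex function in finite dimension. The iterates are projected onto a compact convex set with the minimizer in its interior. The error of the last iterate is always $o(1/T)$. It is $O(T^{-1-\eta})$ for some $\eta>0$ if the function is semialgebraic, and $O(T^{-2})$ if it is a maximum of finitely many smooth functions. No nondegeneracy is assumed, and the constants depend on the function. In particular, $O(\epsilon^{-1/2})$ farthest-point steps give the smallest enclosing radius up to a factor $1+\epsilon$ for any fixed finite set of points or balls in $\mathbb R^d$, or of points in a Hadamard manifold. No step sizes in $[0,1]$ improve the exponent 2 in general, even for 39 points in $\mathbb R^3$, and $\eta$ cannot be chosen independently of the function.**

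## I. Introduction

The smallest enclosing ball of a compact set $S\subset\mathbb R^d$, with center $c$ and radius $R>0$, can be approximated by the iteration

$$c_{t+1}=c_t+\gamma_t(s_t-c_t).\tag{1}$$

Here $s_t\in S$ is a point farthest from $c_t$, and we write $R_t=|s_t-c_t|$. Badoiu and Clarkson [1] proved $|c_t-c|\le R/\sqrt t$ for $\gamma_t=1/(t+1)$. Martinetz and Madany Mamlouk [2] improved this to $O(1/t)$ for finite $S$ by a perceptron argument. Their constant depends on $S$, and for $d\ge3$ it has no bound in terms of $d$ [3]. They derived a new step size from their bound and observed an error $O(t^{-2})$ in experiments. They also suggested that each better bound might lead to a better step size again. We determine where this process ends.

The question reaches beyond balls, since (1) is the subgradient method for the strongly convex function $\frac12\max_{s\in S}|x-s|^2$. For strongly convex functions this method has error $O(1/T)$ in the function value [4], also at the last iterate if the steps are chosen suitably [5]. No first-order method is better in the worst case [6], but the hard function there depends on $T$.

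On a fixed function, the subgradient method is known to be faster if the function grows faster than quadratically away from its minimizer [7]. This fails as soon as the function is twice differentiable along one line through the minimizer. The behavior of the stochastic method near an active manifold is analyzed in [8], and a different algorithm converges nearly linearly there [9]. Both results need a nondegeneracy condition. So do the $O(t^{-2})$ bounds for the Frank–Wolfe method with preset steps [10], [11], which for (1) concern a lower bound on $R$ rather than the radius $R_t$. We know of no bound better than $O(1/T)$ for the values of the plain subgradient method on strongly convex piecewise smooth functions.

We show that one preset step size gives $O(T^{-2})$ on each such function, provided the minimizer is interior to the set onto which we project. The same step size gains a power of $T$ on each semialgebraic strongly convex function. For (1) and finite $S$, the scaling $O(\epsilon^{-1/2})$ expected in [2] turns out to be attainable for the radius, and optimal. For the center it is in general unattainable with any step sizes in $[0,1]$.

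## II. A Bound on the Distance

Let $X\subset\mathbb R^d$ be compact and convex. Let $F$ be $\mu$-strongly convex on an open convex set containing $X$, with minimizer $x^*$ in the interior of $X$. Fix $\lambda>1/\mu$, $k_0\ge1$ and $E\ge0$. From any $x_{k_0}\in X$ we iterate

$$x_{k+1}=\Pi_X\big(x_k-\gamma_k(g_k+e_k)\big),\qquad \gamma_k=\lambda\Big(\frac1k-\frac1T\Big),\qquad k_0\le k<T.\tag{2}$$

Here $\Pi_X$ is the projection onto $X$, $g_k\in\partial F(x_k)$ is any subgradient, and $|e_k|\le E/k$. The errors $e_k$ are needed only for manifolds. We call $F$ *calm* if there is an $L$ with $\operatorname{dist}(g,\partial F(x^*))\le L|x-x^*|$ for all $x\in X$ and $g\in\partial F(x)$.

**Theorem 1:** *The iteration (2) satisfies the following bounds. They depend on $F,X,\lambda,k_0,E$, but not on the starting point or on the choice of the $g_k$ and $e_k$.*

*a) For every $F$, we have $F(x_T)-F(x^*)=o(1/T)$.*

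*b) If $F$ is semialgebraic, then $F(x_T)-F(x^*)=O(T^{-1-\eta})$ for some $\eta>0$.*

*c) If near $x^*$ the function $F$ is a maximum of finitely many functions with Lipschitz gradients, then*

$$F(x_T)-F(x^*)=O(T^{-2}),\qquad |x_k-x^*|=O(1/k).$$

*The same holds if $F$ is calm and $0$ lies in the relative interior of $\partial F(x^*)$.*

Part c) covers, for instance, the regularized hinge loss on any data set. For a maximum of smooth functions, $\partial F(x)$ is the convex hull of the active gradients, and near $x^*$ only pieces that are active at $x^*$ can be active. In the first case of c), therefore, $F$ is calm and $\partial F(x^*)$ is a polytope.

First we recall the classical bound $|x_k-x^*|=O(k^{-1/2})$. Then we improve it with a modified distance function. Section III passes from distances to values.

We set $x^*=0$, $F(0)=0$ and $Q=\partial F(0)$. Let $G$ bound all subgradients on $X$ and all $|g_k+e_k|$. The letter $C$ denotes constants that depend only on $F,X,\lambda,k_0,E$. Strong convexity gives

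$$\langle g-v,x\rangle\ge\mu|x|^2\qquad(g\in\partial F(x),\ v\in Q),\tag{3}$$

and the step sizes satisfy

$$\sum_{j=i}^{k-1}\gamma_j\ge\lambda\Big(\ln\frac ki-1\Big)\qquad(i\le k\le T).\tag{4}$$

With $v=0$ in (3) we get $|x_{k+1}|^2\le e^{-2\mu\gamma_k}|x_k|^2+C/k^2$. Since $2\mu\lambda>1$, (4) yields

$$|x_k|\le C_0/\sqrt k.\tag{5}$$

Hence the projection is inactive from some index $k_1$ on, and $k_1$ does not depend on $T$.

The loss in (5) comes from adding up the terms $\gamma_k^2|g_k|^2$, although most of them only reflect oscillation across the kinks of $F$. To separate this oscillation, let

$$W=\{u:\ u\in\operatorname{cone}Q\text{ and }-u\in\operatorname{cone}Q\},\qquad U=W^\perp,$$

where $\operatorname{cone}Q=\{tv:t\ge0,\ v\in Q\}$. We write $P_W,P_U$ for the orthogonal projections. The set $Q\cap W$ contains a ball of $W$ around $0$ of some radius $\delta>0$. If $0$ is in the relative interior of $Q$, this is the decomposition of [12].

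Put $\theta(v)=\operatorname{dist}(v,Q\cap W)$. Let $L$ be a calmness constant if $F$ is calm, and $L=0$ otherwise. Define

$$\beta(M)=\min_{\xi\in U,\,|\xi|\le M}\ \max_{v\in Q}\big(\theta(v)+\langle v,\xi\rangle\big),$$

$$\omega(r)=\sup\{\operatorname{dist}(g,Q)-L|x|:\ x\in X,\ |x|\le r,\ g\in\partial F(x)\}.$$

Both functions are nonnegative, and $\omega=0$ if $F$ is calm.

**Lemma 1:** *We have $\omega(r)\to0$ as $r\to0$ and $\beta(M)\to0$ as $M\to\infty$. If $F$ is semialgebraic, then $\omega(r)=O(r^\alpha)$ and $\beta(M)=O(M^{-\alpha})$ for some $\alpha\in(0,1]$. If $Q$ is a polytope, or has $0$ in its relative interior, then $\beta(M)=0$ for large $M$.*

*Proof.* The claim on $\omega$ holds because $\partial F$ is locally bounded and has a closed graph.

Suppose a convex combination $\sum t_iv_i$ of points of $Q$, with all $t_i>0$, lies in $W$. Then

$$-t_iv_i=\sum_{j\ne i}t_jv_j-\sum_jt_jv_j\in\operatorname{cone}Q,$$

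so every $v_i$ lies in $W$. Hence, for each $\varepsilon>0$, the compact convex hull of $\{(P_Uv,\theta(v)):v\in Q\}$ misses the ray $\{0\}\times[\varepsilon,\infty)$. Strict separation gives $(\xi,s)\in U\times\mathbb R$ with $\langle v,\xi\rangle+s\theta(v)<s\varepsilon$ on $Q$. Taking $v=0$ shows $s>0$, so $\beta(|\xi|/s)<\varepsilon$.

If $F$ is semialgebraic, then so are $\beta$ and, for small $r$, $\omega$. A semialgebraic function of one variable that tends to zero does so at least as fast as some power [13].

If $0$ is in the relative interior of $Q$, then $Q\subset W$ and $\theta=0$ on $Q$. If $Q$ is a polytope, the observation above shows that the projections $P_Uv$ of the vertices outside $W$ do not have $0$ in their convex hull. Some $\xi\in U$ therefore satisfies $\theta(v)+\langle v,\xi\rangle\le0$ at all vertices, and by convexity on all of $Q$. ∎

We combine the two functions into

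$$\rho_k^2=\inf_{M\ge1}\left[\frac{M^2}{k^2}+\frac{\beta(M)+M\,\omega(C_0/\sqrt k)}{k}\right].$$

**Lemma 2:** *There is a $\nu>1$ such that for $k_1\le k\le T$*

$$|x_k|\le Ck^{-\nu}+C\sum_K(K/k)^\nu\rho_K,$$

*where $K$ runs over those of $k_1,2k_1,4k_1,\dots$ that are at most $k$.*

*Proof.* Consider the block $K\le k<2K$, and put $h=1/K$. Choose $M\ge1$ for which the bracket defining $\rho_K^2$ is at most $2\rho_K^2$, and choose $\xi$ attaining $\beta=\beta(M)$. With

$$B=\lambda G+\frac{\lambda G^2}{2\delta},\qquad A=B+2\lambda G,$$

we use the function

$$\Psi(x)=|P_Ux-Ah\xi|^2+\max\big(|P_Wx|^2,\ B^2h^2\big).$$

The maximum ignores small oscillations in $W$. The shift by $Ah\xi$ pays for steps that leave $W$. A comparison point inside a cone is the classical device for the perceptron and for the relaxation method [14].

Consider one step $x'=x-\gamma(g+e)$ of the block. We have $\gamma\le\lambda h$ and $|e|\le Eh$. Put $r=|x|$ and $\zeta=\operatorname{dist}(g,Q)$. By (5), $\zeta\le Lr+\omega(C_0/\sqrt K)$. Let $v\in Q$ be nearest to $g$, let $v'\in Q\cap W$ be nearest to $v$, and write $\theta=\theta(v)$. Then

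$$|g-v'|\le\theta+\zeta,\qquad\langle g,\xi\rangle\le\beta-\theta+M\zeta.\tag{6}$$

We claim that

$$\Psi(x')-\Psi(x)\le-2\gamma\Big[\mu r^2-Ah(\beta+2M\zeta)-C(hr+Mh^2)\Big].\tag{7}$$

There are two cases.

i) $|P_Wx'|\le Bh$. The maximum in $\Psi$ does not increase, so

$$\Psi(x')-\Psi(x)\le-2\gamma\langle P_U(g+e),P_Ux-Ah\xi\rangle+\gamma^2|P_U(g+e)|^2.$$

We have $|P_Wx|\le(B+\lambda G)h$ and $P_Uv'=0$. Thus (3) and (6) give

$$\langle P_Ug,P_Ux\rangle=\langle g-v',x\rangle-\langle g-v',P_Wx\rangle\ge\mu r^2-(B+\lambda G)h(\theta+\zeta),$$

$$\gamma|P_U(g+e)|^2\le\lambda Gh(\theta+\zeta+Eh),$$

$$-\langle g,Ah\xi\rangle\ge Ah(\theta-\beta-M\zeta).$$

The inner product with $P_Ue$ is at most $Eh(r+AMh)$ in absolute value. By the choice of $A$, the gain $Ah\theta$ in the third line covers the losses proportional to $\theta$ in the first two. This gives (7).

ii) $|P_Wx'|>Bh$. Now $\Psi(x')=|x'-Ah\xi|^2$ and $\Psi(x)\ge|x-Ah\xi|^2$, so

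$$\Psi(x')-\Psi(x)\le-2\gamma\langle g+e,x-Ah\xi\rangle+\gamma^2G^2.$$

We have $|P_Wx|\ge(B-\lambda G)h$. Applying (3) to the point $\delta P_Wx/|P_Wx|$ of $Q$ gives

$$\langle g,x\rangle\ge\mu r^2+\delta(B-\lambda G)h\ge\mu r^2+\gamma G^2/2.$$

This cancels the term $\gamma^2G^2$. With (6) and the same estimate for $e$, we obtain (7) again.

Now fix $\mu'$ with $1/\lambda<\mu'<\mu$. Note that

$$\big|\sqrt{\Psi(x)}-|x|\big|\le(AM+B)h\le C\rho_K.\tag{8}$$

The terms of order $Mhr$ in (7) are at most $\frac12(\mu-\mu')r^2+CM^2h^2$. By (8), $\mu'\Psi(x)\le\frac12(\mu+\mu')r^2+C\rho_K^2$. Hence

$$\Psi(x')\le(1-2\mu'\gamma)\Psi(x)+C\gamma\rho_K^2.$$

The step sizes of a block sum to at most $\lambda$. Iterating, taking square roots and using (8) twice, we find

$$|x_k|\le\exp\Big(-\mu'\sum_{j=K}^{k-1}\gamma_j\Big)|x_K|+C\rho_K\qquad(K\le k\le\min(2K,T)).$$

Chaining the blocks and applying (4) proves the lemma with $\nu=\mu'\lambda$. ∎

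Since $\nu>1$, each of the following bounds on $\rho_k$ carries over to $|x_k|$, uniformly in $T$.

- For every $F$ and every fixed $M$ we have $\limsup k\rho_k^2\le\beta(M)$. Hence $\rho_k=o(k^{-1/2})$.
- For semialgebraic $F$, the choice $M=k^{\alpha/4}$ gives $\rho_k^2=O(k^{-1-\alpha^2/4})$.
- In both cases of c), a fixed $M$ gives $\rho_k=O(1/k)$.
- If $F$ is calm and $\beta(M)=O(M^{-\alpha})$ for some $\alpha>0$, then $M=k^{1/(\alpha+2)}$ gives

$$\rho_k=O\big(k^{-(\alpha+1)/(\alpha+2)}\big).\tag{9}$$

## III. A Bound on the Value

At a kink, a distance of order $1/T$ still allows an error of order $1/T$ in the value. The term $-1/T$ in the step size removes this error. Linearly decaying steps are known from the worst-case analysis of the last iterate [15]. Here they turn the bounds of Section II into bounds on $F(x_T)$.

Let $N=\{x:\langle v,x\rangle\le0\text{ for all }v\in Q\}$. We call $Q$ *sharp* if, for some $\delta_1>0$ and all $x$,

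$$\max_{v\in Q}\langle v,x\rangle\ge\delta_1\operatorname{dist}(x,N).$$

For a polytope this is Hoffman's error bound [16]. If $0$ is in the relative interior of $Q$, it holds with $N=U$ and $\delta_1=\delta$.

**Lemma 3:** *Let $T$ be large, and suppose that $|x_k|\le\varrho$ for $T/2\le k\le T$, where $1/T\le\varrho\le T^{-1/2}$. Then $F(x_T)\le C(\varrho/T)^{2/3}$. If $F$ is calm and $Q$ is sharp, then $F(x_T)\le C\varrho^2$.*

Together with the first three bounds listed above, this proves Theorem 1.

*Proof.* For $T/2\le k<T$ and $m=T-k$ we have $\lambda m/T^2\le\gamma_k\le2\lambda m/T^2$. For $|z|\le\varrho$ the subgradient inequality gives

$$|x_{k+1}-z|^2\le|x_k-z|^2-2\gamma_k\big(F(x_k)-F(z)\big)+8E\gamma_k\varrho/T+\gamma_k^2G^2.\tag{10}$$

i) The general bound. As in [17] and [5], we compare with earlier iterates. For $2^{i+1}\le T/2$, let $I_i$ be the set of $k$ with $2^i\le T-k<2^{i+1}$. Let $f_i$ be the least value of $F(x_k)$ on $I_i$. The set $I_i$ has $2^i$ elements, and its step sizes are of order $2^i/T^2$.

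Take for $z$ the iterate attaining $f_{i+1}$, and sum (10) from its index to the end of $I_i$. The differences $F(x_k)-F(z)$ are nonnegative on $I_{i+1}$, so

$$f_i\le f_{i+1}+C\big(2^i/T^2+\varrho/T\big).$$

Summing (10) over $I_i$ with $z=0$ gives

$$f_i\le C\big(\varrho^2T^2/4^i+2^i/T^2+\varrho/T\big).$$

For every admissible $i$, therefore,

$$F(x_{T-1})=f_0\le C\big(\varrho^2T^2/4^i+2^i/T^2+(\varrho/T)\ln T\big).$$

Choose $2^i$ between $\frac18(\varrho^2T^4)^{1/3}$ and $\frac14(\varrho^2T^4)^{1/3}$. All three terms are then $O((\varrho/T)^{2/3})$. The last step changes $F$ by at most $G^2\gamma_{T-1}=O(T^{-2})$.

ii) The calm and sharp case. Let $d_k=\operatorname{dist}(x_k,N)$, and let $z$ be the projection of $x_k$ onto the cone $N$. Then $|z|\le\varrho$, and any $g\in\partial F(z)$ gives

$$F(z)\le\langle g,z\rangle\le\operatorname{dist}(g,Q)\,|z|\le L\varrho^2.$$

Also $F(x_k)\ge\max_{v\in Q}\langle v,x_k\rangle\ge\delta_1d_k$. Hence (10) yields

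$$d_{k+1}^2\le d_k^2-2\gamma_k(\delta_1d_k-C_1\varrho^2)+\gamma_k^2G^2.$$

If $\delta_1d_k\ge2C_1\varrho^2+\gamma_kG^2$, then $d_{k+1}^2\le d_k^2-\delta_1\gamma_kd_k$, and so $d_{k+1}\le d_k-\delta_1\gamma_k/2$. Otherwise we use $d_{k+1}\le d_k+\gamma_kG$. In both cases

$$d_{k+1}\le\max\big(d_k-\delta_1\gamma_k/2,\ C\varrho^2+C\gamma_k\big).$$

Unrolling this recursion from $k=\lceil T/2\rceil$ gives

$$d_T\le\max\left(\varrho-\frac{\delta_1}2\sum_{k\ge T/2}\gamma_k,\ \ C\varrho^2+\max_{m\ge1}\frac{2C\lambda m-\delta_1\lambda m(m-1)/4}{T^2}\right).$$

The first entry is negative for large $T$, since the sum is at least $\lambda/10$. The second is $O(\varrho^2)$. With $z$ the projection of $x_T$, we conclude that $F(x_T)\le F(z)+Gd_T\le C\varrho^2$. ∎

## IV. A Step Size for Enclosing Balls

We return to (1), start at any $c_0\in S$, and take

$$\gamma_t=\frac2{t+2}-\frac2{T+2}\qquad(0\le t<T).\tag{11}$$

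This step size uses no information about $S$.

**Theorem 2:** *With (11), $R_T-R=o(1/T)$ for every compact $S\subset\mathbb R^d$. If $S$ is also semialgebraic, then $R_T-R=O(T^{-1-\eta})$ for some $\eta>0$. If $S$ is a finite union of points and balls, then*

$$R_T-R=O(T^{-2}),\qquad|c_T-c|=O(1/T).$$

*These last two bounds also hold for a finite set $S$ in a Hadamard manifold, with the step (1) taken along the geodesic from $c_t$ to $s_t$. All constants depend on $S$.*

The geodesic iteration is due to Arnaudon and Nielsen [18]. Goodwin and Lewis [19] give worst-case bounds of order $1/T$ in more general geodesic spaces.

*Proof.* Let $F(x)=\frac12\max_{s\in S}|x-s|^2$. It is 1-strongly convex, $c_t-s_t\in\partial F(c_t)$, and $R_t-R\le(F(c_t)-F(c))/R$. The iterates stay in the convex hull of $S$. So (1) is (2) with $k=t+2$, $\lambda=2$, $E=0$, final index $T+2$ and a large ball $X$. The first two claims follow from Theorem 1 a) and b).

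For balls with centers $p_i$ and radii $r_i\ge0$ we have $F(x)=\frac12\max_i(|x-p_i|+r_i)^2$. The pieces active at $c$ are smooth near $c$ unless one of them has $p_i=c$. In that case $F(x)=\frac12(|x-c|+R)^2$, which is calm and has $0$ in the interior of $\partial F(c)$. Either way Theorem 1 c) applies.

On a Hadamard manifold let $D_t$ be the distance from $c_t$ to $c$. Half the squared distance to a point is smooth and has Hessian at least the identity. This gives $R_t^2\ge R^2+D_t^2$, and along the geodesic to $s_t$ it gives

$$D_{t+1}^2\le(1-\gamma_t)D_t^2+\gamma_tR^2-\gamma_t(1-\gamma_t)R_t^2\le(1-\gamma_t)^2D_t^2+\gamma_t^2R^2.$$

As in (5), $D_t^2=O(1/t)$ uniformly in $T$.

Now use normal coordinates $x$ at $c$. At $x=0$ the coordinate Hessians equal the Riemannian ones. So $F$ is a maximum of finitely many smooth $\frac23$-strongly convex functions near a small ball $X$ around $0$. The iterates lie in $X$ from some index $k_0$ on, independently of $T$.

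The metric is $I+O(|x|^2)$, and the Christoffel symbols are $O(|x|)$. A geodesic step therefore has the form (2), with $g_k$ the coordinate gradient of the active piece and

$$|e_k|=O\big(|x_k|^2+\gamma_k|x_k|+\gamma_k^2\big)=O(1/k).$$

Since $\lambda=2>\frac32$, Theorem 1 c) applies. ∎

## V. A Limit for All Step Sizes

In this section the step sizes $\gamma_t\in[0,1]$ are arbitrary. They may depend on the instance, on the iterates and on the final time. In b) and c) we iterate $x_{t+1}=x_t-\gamma_tg_t$ from $x_0=(0,1)$, where $x=(w,z)\in\mathbb R^2$ and $g_t$ is the gradient of any piece attaining the maximum.

**Theorem 3:** *a) There is a set of 39 points in $\mathbb R^3$ with $R=1$ such that every run of (1) started at one of them satisfies*

$$|c_t-c|\ge\frac1{2400(t+1)},\qquad R_t-R\ge\tfrac13|c_t-c|^2.$$

*b) For $F=\max_\pm\big[\pm w(1-z/2)\big]+\frac12|x|^2$ we have $F(x_t)-\min F\ge\frac18(16t+1)^{-2}$.*

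*c) Let $p>1$, $q=p/(p-1)$, and*

$$F_p=\max_{\pm,\ 0\le b\le1}\big[\pm(1+b)w-b^qz/q\big]+\tfrac12|x|^2.$$

*Then $F_p(x_t)-\min F_p=\Omega(t^{-2p/(p+1)})$. The iteration (2) attains this order at $t=T$.*

Part a) shows that Theorem 2 is optimal. It also rules out the center error $O(t^{-2})$ conjectured in [2], whose first step lands on a point of $S$. The function in b) is strongly convex and has $0$ in the relative interior of $\partial F(0)$, so nondegeneracy does not help in general. The function in c) is semialgebraic for rational $p$. Every rational exponent between 1 and 2 is thus the exact optimal exponent for some semialgebraic function.

*Proof of a).* Write points as $x=(w,z)$ with $w\in\mathbb R^2$. On the unit sphere, take an equilateral triangle $a_1,a_2,a_3$ at height $z=0$ and a regular 36-gon at height $z=1/100$. Then $c=0$ and $R=1$. A farthest point from $x$ is one that minimizes $\langle x,s\rangle$. This minimum is at most $0$, so $R_t^2\ge1+|c_t|^2$. Since $|c_t|\le1$, the bound on $R_t$ follows.

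Let $Z_i$ be the cone of those $x$ with $z\ge0$ for which $a_i$ is a farthest point. For $x\in Z_i$ we have $\langle x,a_i\rangle\le0$. Comparison with the best vertex of the polygon gives

$$\langle w,a_i\rangle\le-0.996|w|+z/100.$$

The component $w^\perp$ of $w$ orthogonal to $a_i$ therefore satisfies $|w^\perp|^2\le0.018|x|^2$, and so $|w^\perp|\le|x|/6$. Since $\langle a_i,a_j\rangle=-\frac12$ for $j\ne i$, we obtain

$$\langle x,a_j\rangle\le\tfrac23|x|\qquad(x\in Z_i,\ j=1,2,3).\tag{12}$$

A step with $\gamma_t=1$ lands in $S$, and we can restart the count there. So assume that all $\gamma_t<1$. Following [2] we rescale the iterates:

$$u_t=m_tc_t,\qquad m_t=\prod_{j<t}(1-\gamma_j)^{-1}.$$

Then $u_{t+1}=u_t+\ell_ts_t$ with weight $\ell_t=m_{t+1}-m_t\ge0$. The height $z(u_t)$ is nonnegative and never decreases.

Call $u$ *high* if $z(u)\ge|u|/1100$. Call it *outward* if $\langle u,a_i\rangle\ge\frac56|u|$ for some $i$. The start $u_0$ is high or outward. We need two facts.

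i) Suppose $u$ is high or outward, and a possibly empty run of polygon steps of total weight $\Lambda$ leads to $\tilde u\in Z_1\cup Z_2\cup Z_3$. Then $\tilde u$ is high.

Indeed, $|\tilde u|\le|u|+\Lambda$ and $z(\tilde u)=z(u)+\Lambda/100$. This settles the case where $u$ is high. If $u$ is outward, (12) gives $\frac56|u|-\Lambda\le\frac23(|u|+\Lambda)$. Hence $|u|\le10\Lambda$ and $|\tilde u|\le11\Lambda\le1100\,z(\tilde u)$.

ii) If $u\in Z_i$ is high and $\ell\ge0$, then $u'=u+\ell a_i$ is high or outward.

Indeed, if $u'$ is not high, then $|u'|>|u|$. Only the $a_i$-component has changed. It has increased from a nonpositive value and grown in absolute value, so it is now positive. The other two components are at most $|u'|/6$ and $|u'|/1100$. Hence $u'$ is outward.

By induction, $u_j$ is high whenever $s_j$ is a vertex of the triangle. Now let $j\le t$. Let $j'\ge j$ be the first index at which a vertex of the triangle is chosen or $j'=t$. Then $|u_{j'}|\le1100|u_t|$. The polygon steps from $j$ to $j'$ have total weight at most $100\,z(u_t)$. Thus $|u_j|\le1200|u_t|$ for all $j\le t$.

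It follows that $\ell_j=|u_{j+1}-u_j|\le2400|u_t|$ for $j<t$. Therefore

$$m_t=|u_0|+\sum_{j<t}\ell_j\le2400(t+1)|u_t|,$$

which is the bound on $|c_t|$. ∎

*Proof of b).* The minimum is $F(0)=0$. On the box $|w|\le1$, $0\le z\le1$, a step reads

$$x'=(1-\gamma)x+\gamma\big(-\sigma(1-z/2),\ |w|/2\big),$$

where $\sigma=\pm1$ and $\sigma w=|w|$. So the iterates stay in the box, and

$$w'^2\ge(1-\gamma)^2w^2-2\gamma|w|+\gamma^2/4.$$

For $\phi=z+w^2/4$ we obtain

$$\phi'\ge(1-\gamma)^2\phi+\frac{\gamma^2}{16}\ge\Big(\frac1\phi+16\Big)^{-1}.$$

Hence $\phi_t\ge1/(16t+1)$. On the box, $\phi\le2|x|$ and $F\ge\frac12|x|^2\ge\phi^2/8$. ∎

*Proof of c).* The minimum is $F_p(0)=0$. For $z\ge0$ and $x\ne0$, put $\tau=\min(1,|w|/z)$, with $\tau=1$ if $z=0$. The active parameter is $b=\tau^{p-1}$, and a step reads

$$x'=(1-\gamma)x+\gamma\big(-\sigma(1+b),\ \tau^p/q\big).$$

So $z$ stays nonnegative. We use $\phi=\max_{0\le y\le1}\phi_y$, where

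$$\phi_y(x)=z+\frac1{8q}\Big(y^p|w|-\frac p{p+1}y^{p+1}z\Big).$$

The maximum is attained at $y=\tau$, and $\max(z,|w|/(8q))\le\phi\le2|x|$.

Since $|w'|\ge(1-\gamma)|w|-2\gamma$, we have

$$\phi'\ge\phi_\tau(x')\ge(1-\gamma)\phi+\gamma\tau^p/(2q).\tag{13}$$

Also $|w'|\ge\gamma-(1-\gamma)|w|$. With (13) this gives $\gamma\le16q\,\phi'$. Treating $\gamma\le\frac12$ and $\gamma>\frac12$ separately, we get

$$\phi'\ge\min\big(\phi/2,\ 1/(32q)\big).\tag{14}$$

Now let $\phi\le1/(8q)$. We claim that $\phi'\ge\phi-C\phi^{2+1/p}$, with $C$ depending only on $p$. If $\tau^p\ge2q\phi$, then $\phi'\ge\phi$ by (13). Otherwise $\tau<1$, and

$$|w|=\tau z\le C\phi^{1+1/p},\qquad\phi-z\le\tau^{p+1}z\le C\phi^{2+1/p}.$$

Take $y$ with $y^p=8q\phi$. Then

$$\phi'\ge\phi_y(x')\ge(1-\gamma)z-C\phi^{2+1/p}+\phi\,(\gamma-|w|).$$

Since $z\le\phi$, the claim follows.

By the claim when $\phi$ is small, and by (14) otherwise, $\phi^{-(1+1/p)}$ grows by at most a constant in each step. Hence $\phi_t=\Omega(t^{-p/(p+1)})$. The lower bound follows from $F_p\ge\frac12|x|^2\ge\phi^2/8$.

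For the upper bound, $Q$ is the convex hull of the points $(\pm(1+b),-b^q/q)$. The function $F_p$ is calm with $L=1$, and $W$ is the $w$-axis. The set $Q$ is sharp, with $N=\{w=0,\ z\ge0\}$ and $\delta_1=1/q$. The choice $\xi=(0,M)$ gives

$$\beta(M)\le\max_{b\ge0}\big(2b-Mb^q/q\big)=O(M^{1-p}).$$

Now (9) with $\alpha=p-1$, Lemma 2 and Lemma 3 give $F_p(x_T)=O(T^{-2p/(p+1)})$. ∎

## VI. Discussion

For finite point sets, the improvement of step sizes proposed in [2] ends at a center error of order $1/T$ and a radius error of order $1/T^2$. The step size (11) reaches both on every finite set, and on some sets no step sizes in $[0,1]$ do better. The same orders hold for strongly convex piecewise smooth functions with an interior minimizer.

The constants must depend on the instance, by the worst-case bound [6]. In Theorem 1 c) the dimension enters them only through the quantities named in the proof, such as $G$, $L$, $\delta$, $\delta_1$ and the value of $M$ at which $\beta$ vanishes. For Euclidean point sets we do not claim a better worst-case running time. Accelerated methods that weight all $n$ points need $O(\sqrt{\log n/\epsilon})$ iterations with an absolute constant [20]. Our results concern the simplest method, which needs one subgradient or one farthest point per step.

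The bounds on the value require $T$ to be fixed in advance. Minimizers on the boundary of $X$ are not covered. For a general semialgebraic function, the exponent in Theorem 1 b) is probably not the best one, and it would be interesting to read the optimal exponent off the shape of $\partial F$ near $x^*$.

## References

[1] M. Badoiu and K. L. Clarkson. Smaller core-sets for balls. *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, pages 801–802, 2003.

[2] T. Martinetz and A. Madany Mamlouk. Easy and fast computation of approximate smallest enclosing balls. Technical Report SIIM-TR-A-04-13, Universität zu Lübeck, 2004.

[3] T. Binder and T. Martinetz. On the boundedness of an iteration involving points on the hypersphere. arXiv:1001.1624, 2010.

[4] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

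[5] P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *Proc. Conference on Learning Theory*, 2019.

[6] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] P. R. Johnstone and P. Moulin. Faster subgradient methods for functions with Hölderian growth. arXiv:1704.00196, 2017.

[8] D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.

[9] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.

[10] F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 3, 2021.

[11] E. Wirth, T. Kerdreux, and S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. arXiv:2205.12838, 2022.

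[12] C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Trans. Amer. Math. Soc.*, 352, 2000.

[13] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[14] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6, 1954.

[15] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[16] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

[17] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *Proc. International Conference on Machine Learning*, 2013.

[18] M. Arnaudon and F. Nielsen. On approximating the Riemannian 1-center. *Comput. Geom.*, 46, 2013.

[19] A. Goodwin and A. S. Lewis. Minimal enclosing balls via geodesics. arXiv:2603.15488, 2026.

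[20] Z. Allen-Zhu, Z. Liao, and Y. Yuan. Optimization algorithms for faster computational geometry. arXiv:1412.1001, 2014.
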